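\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\N}{\mathbb N}
\newcommand{\G}{\mathbb G}
\newcommand{\X}{\mathfrak X}
\newcommand{\Y}{\mathfrak Y}
\newcommand{\U}{\mathcal U}
\newcommand{\Pol}{\mathcal P}
\newcommand{\NU}{\mathfrak N_{\mathcal U}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\cl}{cl}

\title{Neural Networks with Unitary Weights in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

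\begin{abstract}
The networks of Benth, Detering and Galimberti on an infinite dimensional space $\X$ are built from an activation $\sigma:\X\to\X$ and weights that are operators on $\X$. We ask which activations remain universal when every weight must be unitary. In finite dimensions this constraint can destroy universality. We prove that on an infinite dimensional separable Hilbert space it never does. Over the reals, orthogonal weights are universal exactly when the continuous map $\sigma$ is not a polynomial. Over the complex numbers we obtain exact criteria for every depth. In the real case we also determine all closed spaces of continuous functions that are invariant under rigid motions. The proper ones consist of polynomials of bounded degree, and exactly $2^{\lfloor N/2\rfloor}$ of them have degree $N$. The approximating networks can be realised with finite unitary matrices.
\end{abstract}
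\maketitle

\section{Introduction}

Let $\sigma:\R\to\R$ be continuous. Linear combinations of the functions $\sigma(a^\top x+b)$ approximate every continuous function on $\R^n$, uniformly on compact sets, if and only if $\sigma$ is not a polynomial. This form of the universal approximation theorem is due to Leshno {\it et al.} \cite{LLPS}, following Cybenko \cite{Cyb} and others. Benth, Detering and Galimberti \cite{BDG} carried the architecture over to a Fr\'echet space $\X$ over $\F\in\{\R,\C\}$. Their activation is a continuous map $\sigma:\X\to\X$, and their networks form the linear span $\mathfrak N(\sigma)$ of the neurons
$$
\mathcal N_{\ell,A,b}(x)=\langle\ell,\sigma(Ax+b)\rangle,\qquad \ell\in\X',\ A\in\mathcal L(\X),\ b\in\X.
$$
For $\F=\R$ they proved that $\mathfrak N(\sigma)$ is dense in $C(\X;\R)$ for a class of bounded sigmoidal activations. Bilokopytov and Xanthos \cite{BX} then showed that density holds precisely when $\sigma$ is not a polynomial.

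In this architecture a weight maps the whole space into itself, so one can require it to preserve the geometry of the input. Let $\X$ be a Hilbert space, let $\U$ be its unitary group (the orthogonal group if $\F=\R$), and put
$$
\NU(\sigma):=\Span\{\mathcal N_{\ell,U,b};\ \ell\in\X',\ U\in\U,\ b\in\X\}.
$$
Our question is: {\em for which activations is $\NU(\sigma)$ dense?} Constraints of this kind are used in practice to control gradients and Lipschitz constants, see Arjovsky, Shah and Bengio \cite{ASB} and Anil, Lucas and Grosse \cite{ALG}.

The existing proofs do not apply. In \cite{BDG} the weight is multiplied by a scalar that tends to infinity, and in \cite{BX} it has rank one. A unitary can neither rescale the input nor discard part of it. In finite dimensions this is a real obstruction. If $\sigma$ is the coordinatewise sine on $\R^n$, then every element of $\NU(\sigma)$ solves $\Delta f=-f$.

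We show that in infinite dimensions all such obstructions disappear: {\em $\NU(\sigma)$ is dense whenever $\mathfrak N(\sigma)$ is}. The only exceptions over $\R$ are the polynomials. Over $\C$ they are the maps that are polyharmonic of a fixed order on all complex lines. This also identifies the discriminatory activations on complex Hilbert spaces, a case in which \cite{BDG} gives no sufficient condition. Nothing is assumed about $\sigma$ beyond continuity.

Unitaries are weakly dense among the contractions, but this does not help, because $\sigma$ need not be weakly continuous. In fact, contractive weights cannot always be imitated by unitary ones. If $\F=\R$ and $\sigma(x)=\norm{x}^2z$ with $z\neq0$, then arbitrary weights give a dense set of quadratic polynomials, whereas orthogonal weights give only $\norm{x}^2$, the affine functions, and their linear combinations. We list all the closures that can occur over $\R$.

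The proof uses the fact that unitaries converge strongly to isometries that are not onto. Such an isometry can be rotated towards an unused direction. Differentiating this rotation multiplies an annihilating measure by a linear form, at the price of differentiating the activation in the unused direction. The main point is that this costs nothing on an invariant space that does not contain the constants. It follows that such a space is zero.

{\bf Related literature:} The closest results are \cite[Thm.~2.6]{BX}, quoted above, and those of Voigtlaender \cite{Voi} for activations $\C\to\C$ and inputs in $\C^n$. Both allow arbitrary weights. Our complex criteria have the same form as Voigtlaender's. Galimberti \cite{Gal1,Gal2} extended \cite{BDG} to non-metric spaces and to $L^p$ approximation, again with unconstrained weights. For scalar activations with infinite dimensional inputs, see Cuchiero, Schmocker and Teichmann \cite{CST} and Ismailov \cite{Ism}. Scalar activations on $\R^n$ with weight vectors of norm one were studied by Stinchcombe and White \cite{SW} and Ito \cite{Ito}. The special case $\sigma(x)=e^{-\norm{x}^2}z$ of our theorem follows from Christmann and Steinwart \cite{CS}.

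In harmonic analysis, our question belongs to the theory of mean periodic functions of Schwartz \cite{Sch} and to the Pompeiu problem. Brown, Schreiber and Taylor \cite{BST} proved that a closed subspace of $C(\R^n;\C)$ invariant under rigid motions is spanned by its exponential polynomials. There is a continuum of such subspaces. Theorem~\ref{thm:list} is the counterpart in real Hilbert space, where only countably many remain. We know of no earlier result of this kind. Two of our tools are classical: differentiation with respect to the weights, as in \cite{LLPS}, and averaging over rotations of growing dimension, which goes back to L\'evy \cite{Lev}.

The paper is organised as follows. Section~\ref{sec:main} contains the criterion for density, Theorem~\ref{thm:main}. In Section~\ref{sec:poly} we classify the invariant subspaces over $\R$. Section~\ref{sec:other} treats Banach valued targets and shows that the criterion fails on $L^p$ for $p\ne2$, but holds on the Gurariy space. Section~\ref{sec:finite} reduces the weights to finite matrices, and Section~\ref{sec:deep} settles the question for several layers.

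\section{Approximation with unitary weights}\label{sec:main}

Unless stated otherwise, $\X$ is an infinite dimensional separable Hilbert space over $\F$, with orthonormal basis $(e_k)_{k\geq1}$ and coordinates $x_k$. We write $\Pi_N$ for the orthogonal projection onto $E_N:=\Span\{e_1,\dots,e_N\}$, and $S$ for the shift $Se_k=e_{k+1}$. Isometries are $\F$-linear, but need not be onto.

The space $C(\X;\F)$ carries the topology of uniform convergence on compact sets. By a {\em measure} we mean a finite $\F$-valued Borel measure with compact support. The measures on $\X$ form the dual of $C(\X;\F)$, see Conway \cite[Ch.~IV, Prop.~4.1]{Con}. We write $\mu\perp V$ if $\mu$ annihilates $V$. A {\em monomial of type $(r,s)$} is a product
$$
\psi_1\cdots\psi_r\,\overline{\psi_{r+1}}\cdots\overline{\psi_{r+s}},\qquad \psi_j\in\X',
$$
where $s=0$ if $\F=\R$. The empty product is $1$. By the Stone--Weierstrass theorem, the monomials span a dense subspace of $C(\X;\F)$.

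For $g\in C(\X;\F)$ and $y,u\in\X$, put $g_{y,u}(t):=g(y+tu)$, $t\in\F$. On $\C$ the symbols $\partial,\bar\partial$ denote the Wirtinger derivatives. On $\R$ both denote $d/dt$. They act in the sense of distributions.

\begin{definition}
A subset of $C(\X;\F)$ is {\em degenerate} if there is $k\geq1$ such that $(\partial\bar\partial)^kg_{y,u}=0$ for all its elements $g$ and all $y,u\in\X$. A continuous map $\sigma:\X\to\X$ is degenerate if $\{\ell\circ\sigma;\ \ell\in\X'\}$ is.
\end{definition}

A {\em real polynomial} is a finite sum of diagonal restrictions of continuous $\R$-multilinear maps, constants included. A continuous map is a real polynomial of degree at most $N$ if and only if its compositions with continuous linear forms are polynomials of degree at most $N$ on every real affine line (Bochnak and Siciak \cite{BS}; see also \cite[Thm.~2.6]{BX}). Thus, for $\F=\R$, the degenerate activations are the polynomials.

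\begin{theorem}\label{thm:main}
Let $\sigma:\X\to\X$ be continuous. The following are equivalent:
\begin{enumerate}
\item[(i)] $\NU(\sigma)$ is dense in $C(\X;\F)$;
\item[(ii)] $\mathfrak N(\sigma)$ is dense in $C(\X;\F)$;
\item[(iii)] $\sigma$ is not degenerate.
\end{enumerate}
\end{theorem}

Call a subspace $V\subset C(\X;\F)$ {\em invariant} if it is closed and $g(U\cdot+b)\in V$ for all $g\in V$, $U\in\U$ and $b\in\X$. We shall deduce Theorem~\ref{thm:main} from the following statement.

\begin{theorem}\label{thm:inv}
Every proper invariant subspace of $C(\X;\F)$ is degenerate.
\end{theorem}

We prepare the proofs with three lemmas and a proposition. First note that if contractions $A_n$ converge strongly to $A$, then $A_ny_n\to Ay$ whenever $y_n\to y$. Hence
\begin{equation}\label{eq:conv}
g(A_n\cdot+b)\to g(A\cdot+b)\quad\text{in }C(\X;\F)
\end{equation}
for every continuous $g$ and every $b$.

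Let $d_v$ denote the real directional derivative along $v$. Given a finite dimensional subspace $F\subset\X$, we call $g\in C(\X;\F)$ {\em smooth along $F$} if all its iterated derivatives in directions from $F$ exist and are continuous on $\X$. For $\F=\C$ we set
$$
\partial_v=\tfrac12(d_v-i\,d_{iv}),\qquad \bar\partial_v=\tfrac12(d_v+i\,d_{iv}),
$$
and for $\F=\R$ we set $\partial_v=\bar\partial_v=d_v$.

\begin{lemma}\label{lem:basic}
Let $V$ be invariant, $g\in V$, and let $F\subset\X$ be a finite dimensional subspace.
\begin{enumerate}
\item[(a)] $g(J\cdot+b)\in V$ for every isometry $J$ and every $b\in\X$.
\item[(b)] Let $\rho$ be a measure on a compact metric space $K$, and let $\Phi:\X\times K\to\F$ be continuous with $\Phi(\cdot,z)\in V$ for all $z$. Then $\int\Phi(\cdot,z)\,\rho(dz)\in V$.
\item[(c)] There are $g_n\in V$, smooth along $F$, with $g_n\to g$. Moreover, $d_vg_n\to d_vg$ whenever $d_vg$ exists and is continuous.
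\item[(d)] If $g$ is smooth along $F$, then $d_vg\in V$ for all $v\in F$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), extend $J|_{E_n}$ to a unitary $U_n$ and use \eqref{eq:conv}. In (b), the integral is continuous and, by Fubini's theorem, is annihilated by every $\mu\perp V$. It lies in $V$ by the Hahn--Banach theorem. For (c), take $g_n=\int_Fg(\cdot+z)\chi_n(z)\,dz$ with a smooth, compactly supported approximate identity $(\chi_n)$ on $F$, and use (b). For (d), the difference quotients $\int_0^1d_vg(\cdot+\theta tv)\,d\theta$ belong to $V$ and converge to $d_vg$ as $t\to0$.
\end{proof}

For an invariant $V$ we define
$$
DV:=\cl\Span\{(\partial_vg)\circ J;\ J\text{ an isometry},\ v\perp J\X,\ g\in V\text{ smooth along }\F v\}.
$$
We define $\bar DV$ in the same way with $\bar\partial_v$. Translating $g$ shows that $DV$ contains $(\partial_vg)(J\cdot+b)$ for every $b$, and $J$ may be replaced by $JU$ with $U\in\U$. Hence $DV$ and $\bar DV$ are invariant. They are contained in $V$ by Lemma~\ref{lem:basic}.

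\begin{lemma}\label{lem:rot}
Let $V$ be invariant, $\mu\perp V$ and $\psi\in\X'$. Then $\psi\mu\perp DV$ and $\bar\psi\mu\perp\bar DV$.
\end{lemma}

\begin{proof}
Let $J,v,g$ be as in the definition of $DV$. We may assume that $\norm v=1$ and that $\psi$ is the inner product with a unit vector $e$. By Lemma~\ref{lem:basic}(c) we may also assume that $g$ is smooth along $\Span\{v,Je\}$. For $t\in\R$ put
$$
J_tx:=Jx+\psi(x)\big((\cos t-1)Je+(\sin t)v\big).
$$
This operator agrees with $J$ on $e^\perp$ and sends $e$ to a unit vector orthogonal to $J(e^\perp)$. It is therefore an isometry, and $\int g(J_tx)\,\mu(dx)=0$ by Lemma~\ref{lem:basic}(a). The $t$-derivative of the integrand is jointly continuous in $(t,x)$. Differentiating at $t=0$ gives
$$
\int(d_{\psi(x)v}\,g)(Jx)\,\mu(dx)=0.
$$
For $\F=\R$ this is the claim. For $\F=\C$ it reads
$$
\int\psi(x)(\partial_vg)(Jx)\,\mu(dx)+\int\overline{\psi(x)}(\bar\partial_vg)(Jx)\,\mu(dx)=0.
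$$
The same identity holds with $i\psi$ in place of $\psi$, so both integrals vanish.
\end{proof}

The next lemma is the central step. It is false in every finite dimension, as the solutions of $\Delta f=-f$ show.

\begin{lemma}\label{lem:const}
If $W$ is invariant and $1\notin W$, then $W=\{0\}$.
\end{lemma}

\begin{proof}
{\em Step 1: if $h\in W$ and $\partial h_{y,u}=0$ for all $y,u$, then $h=0$.} For $\F=\R$ such an $h$ is constant, hence zero. For $\F=\C$ it is antiholomorphic on every line, so
$$
h(y)=\frac1{2\pi}\int_0^{2\pi}h(e^{i\theta}x+y)\,d\theta,\qquad x,y\in\X.
$$
As a function of $x$, the right-hand side belongs to $W$ by Lemma~\ref{lem:basic}(b). Thus $W$ contains the constant $h(y)$, and $h(y)=0$. The same argument applies with $\bar\partial$ in place of $\partial$.

{\em Step 2: $DW=\bar DW=W$.} Let $\rho\perp DW$ and $g\in W$. Take isometries $J,J'$ with orthogonal ranges, and set
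$$
h(y):=\int g(Jx+J'y)\,\rho(dx).
$$
Then $h\in W$ by Lemma~\ref{lem:basic}(a),(b). Fix $u\in\X$. If $g$ is smooth along $\F J'u$, then, because $J'u\perp J\X$,
$$
\partial_uh(y)=\int(\partial_{J'u}\,g)(Jx+J'y)\,\rho(dx)=0,\qquad y\in\X.
$$
By Lemma~\ref{lem:basic}(c), the resulting equation $\partial h_{y,u}=0$ holds for every $g\in W$. Step 1 gives $h=0$, and in particular $\int g\circ J\,d\rho=0$.

This applies to every isometry $J$ whose range has infinite codimension. Let $J_ne_k=e_k$ for $k\le n$ and $J_ne_k=e_{2k}$ for $k>n$. Then $J_n\to I$ strongly, so $\int g\,d\rho=0$ by \eqref{eq:conv}. The Hahn--Banach theorem gives $DW=W$. The proof for $\bar D$ is the same.

{\em Step 3.} As $W$ is proper, there is a measure $\nu\ne0$ with $\nu\perp W$. By Step 2 and repeated use of Lemma~\ref{lem:rot}, we have $p\nu\perp W$ for every monomial $p$. For $g\in W$, the measure $g\nu$ therefore annihilates all monomials, so it is zero. Hence all elements of $W$ vanish on the non-empty support of $\nu$. Translation invariance gives $W=\{0\}$.
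\end{proof}

A single missing monomial now forces a differential equation on the whole subspace.

\begin{proposition}\label{prop:pde}
Let $V$ be invariant, and suppose that some monomial of type $(r,s)$ does not belong to $V$. Put $m=r+s$.
\begin{enumerate}
\item[(a)] If $g\in V$ is smooth along $E_m$, then $\partial_{e_1}\cdots\partial_{e_r}\bar\partial_{e_{r+1}}\cdots\bar\partial_{e_m}g=0$.
\item[(b)] There is $k\geq1$ such that $(\partial^r\bar\partial^s)^kg_{y,u}=0$ for all $g\in V$ and $y,u\in\X$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $m=0$, then $V=\{0\}$ by Lemma~\ref{lem:const}. Let $m\ge1$ and call the missing monomial $p$. Choose $\mu\perp V$ with $\int p\,d\mu=1$. By Lemma~\ref{lem:rot}, the measure $p\mu$ annihilates the invariant subspace $W=\bar D^sD^rV$. It does not annihilate $1$, so $W=\{0\}$ by Lemma~\ref{lem:const}.

(a) We have $e_1\perp S\X$ and $\partial_{e_1}(f\circ S^j)=(\partial_{e_{j+1}}f)\circ S^j$, and likewise for $\bar\partial$. Starting from $g$, apply $r$ times the operation $f\mapsto(\partial_{e_1}f)\circ S$, and then $s$ times the operation $f\mapsto(\bar\partial_{e_1}f)\circ S$. After $j$ steps the function is smooth along $E_{m-j}$. At the end we obtain
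$$
(\partial_{e_1}\cdots\partial_{e_r}\bar\partial_{e_{r+1}}\cdots\bar\partial_{e_m}g)\circ S^m\in W=\{0\}.
$$
Evaluating at $0$ and replacing $g$ by its translates proves (a).

(b) Let $G$ be the connected group $U(m)$ if $\F=\C$, and $SO(m)$ if $\F=\R$. It acts on $E_m$, and trivially on $E_m^\perp$. For $U=(u_{ij})\in G$ define $P_U\in\C[\zeta_1,\dots,\zeta_m,\eta_1,\dots,\eta_m]$ by
$$
P_U(\zeta,\eta)=\prod_{j=1}^r\Big(\sum_{i=1}^mu_{ij}\zeta_i\Big)\prod_{j=r+1}^m\Big(\sum_{i=1}^m\bar u_{ij}\eta_i\Big).
$$
Substitute $\partial_{e_i}$ for $\zeta_i$ and $\bar\partial_{e_i}$ for $\eta_i$. By (a), applied to $g\circ U$, the resulting operator annihilates every $g\in V$ that is smooth along $E_m$.

Suppose that $(\zeta,\eta)\in\C^{2m}$ and $\zeta_1^r\eta_1^s\ne0$. The $j$th factor of $P_U(\zeta,\eta)$ is a real analytic function of $U\in G$, and it is non-zero when $Ue_j=e_1$. Since $G$ is connected, the product is non-zero for some $U$. Thus $\zeta_1^r\eta_1^s$ vanishes on the common zero set of the $P_U$. By Hilbert's Nullstellensatz, some power $(\zeta_1^r\eta_1^s)^k$ belongs to the ideal that they generate.

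It follows that $(\partial_{e_1}^r\bar\partial_{e_1}^s)^kg=0$ for all $g\in V$ that are smooth along $E_m$. By Lemma~\ref{lem:basic}(c) this proves (b) for $u=e_1$. Unitary invariance and a rescaling of $t$ give all $u\neq0$, and the case $u=0$ is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
A proper closed subspace misses some monomial. The operator $(\partial^r\bar\partial^s)^k$ from Proposition~\ref{prop:pde}(b) divides a power of $\partial\bar\partial$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (i) implies (ii). Suppose that $\sigma$ is degenerate. Since
$$
(\mathcal N_{\ell,A,b})_{y,u}=(\ell\circ\sigma)_{Ay+b,Au},
$$
the space $\mathfrak N(\sigma)$ is degenerate, and so is its closure. This closure does not contain $e^{\operatorname{Re}x_1}$. Hence (ii) implies (iii). Finally, $\cl(\NU(\sigma))$ is invariant and contains every $\ell\circ\sigma$. Under (iii) it is not degenerate, so it equals $C(\X;\F)$ by Theorem~\ref{thm:inv}.
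\end{proof}

\subsection{Examples of universal activations}

\begin{example}
A bounded solution of $(\partial\bar\partial)^k\phi=0$ on $\F$ has its Fourier transform supported at the origin, so it is constant. Therefore every bounded, continuous, non-constant $\sigma$ is universal with unitary weights, over either field. On Hilbert space this covers all the activations of \cite[Thm.~2.8]{BDG}.
\end{example}

\begin{example}\label{ex:sine}
The rectifier $\sigma(x)=x^+$ on real $L^2[0,1]$ and the coordinatewise sine $\sigma(x)=\sum_k\sin(x_k)e_k$ on real $\ell^2$ are not polynomials. Both are universal with orthogonal weights.
\end{example}

\section{Approximation with polynomial activations}\label{sec:poly}

In this section $\F=\R$, and we determine what can be approximated when universality fails. Let $q(x)=\norm x^2$. Write $\Pol_k$ for the continuous $k$-homogeneous polynomials on $\X$, and $\Pol_{\le N}$ for the closed subspace $\Pol_0\oplus\dots\oplus\Pol_N$ of $C(\X;\R)$.

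Call a sequence $\mathbf j=(j_0,\dots,j_N)$ of non-negative integers {\em admissible} if
\begin{equation}\label{eq:adm}
2j_N\le N\qquad\text{and}\qquad j_{n-1}\le\max(j_n-1,0)\quad\text{for }1\le n\le N.
\end{equation}
The non-zero entries then form a strictly increasing final segment, and $2j_n\le n$ for all $n$. Admissible sequences thus correspond bijectively to the subsets of $\{1,\dots,\lfloor N/2\rfloor\}$. We set
$$
V_{\mathbf j}:=\bigoplus_{n=0}^Nq^{j_n}\Pol_{n-2j_n}.
$$

\begin{theorem}\label{thm:list}
The invariant subspaces of $C(\X;\R)$ are $\{0\}$, the whole space, and the spaces $V_{\mathbf j}$ with $\mathbf j$ admissible. Exactly $2^{\lfloor N/2\rfloor}$ of them consist of polynomials with maximal degree $N$. Each $V_{\mathbf j}$ equals $\cl(\NU(\sigma))$ for some polynomial activation $\sigma$.
\end{theorem}

\begin{proof}
We first check that $V_{\mathbf j}$ is invariant. Homogeneous components are linear combinations of dilates, so they depend continuously on $f\in\Pol_{\le N}$. For closedness it is thus enough to consider one summand. Suppose that a net $q^jp_\alpha$ with $p_\alpha\in\Pol_k$ converges to $f$, so that $f\in\Pol_{2j+k}$. Then $p_\alpha$ converges pointwise. By polarisation the limit $p$ is the diagonal of a $k$-linear form. It agrees with $f$ on the unit sphere, so it is bounded there and hence continuous. Thus $f=q^jp\in q^j\Pol_k$.

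Invariance under $\U$ is clear. The product rule and \eqref{eq:adm} show that $V_{\mathbf j}$ is stable under every $d_v$, hence under translations by Taylor's formula. Different sequences give different spaces, since $q$ does not divide a power of $x_1$.

Now let $V$ be invariant, non-zero and proper. By Theorem~\ref{thm:inv} there is a smallest $N$ with $V\subset\Pol_{\le N}$. Let $\mathcal A$ be the algebra of polynomials in $q$ and finitely many coordinates.

{\em Step 1: $V\cap\mathcal A$ is dense in $V$.} Fix $f\in V$. Let $B$ be the set of elements of $V$ whose supremum norm on the unit ball is at most that of $f$. This set is closed, and by polarisation it is pointwise bounded and equicontinuous. It is compact by the Arzel\`a--Ascoli theorem.

For $m<n$, let $G_{m,n}\subset\U$ be the orthogonal group of $\Span\{e_{m+1},\dots,e_n\}$, acting trivially on the complement. The Haar average of $f\circ U$ over $G_{m,n}$ lies in $B$. Let $f_m\in B$ be a cluster point of these averages as $n\to\infty$. Then $f_m=f$ on $E_m$, and $f_m$ is invariant under every $G_{m,n}$. By continuity,
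$$
f_m(x)=f_m\big(\Pi_mx+\norm{x-\Pi_mx}e_{m+1}\big),\qquad x\in\X.
$$
The restriction of $f_m$ to $E_{m+1}$ is a polynomial that is even in $x_{m+1}$. Hence $f_m$ is a polynomial in $x_1,\dots,x_m$ and $q-x_1^2-\dots-x_m^2$, so $f_m\in\mathcal A$. The equicontinuous sequence $(f_m)$ converges to $f$ on the dense set $\bigcup_mE_m$, and therefore in $C(\X;\R)$.

{\em Step 2.} Put $R_k:=\{\varphi\in\R[t];\ \varphi(q)\Pol_k\subset V\}$. We claim that, for a finite sum over multi-indices $\alpha\in\N_0^m$,
\begin{equation}\label{eq:coeff}
f=\sum_\alpha\varphi_\alpha(q)\,x^\alpha\in V\quad\Longrightarrow\quad\varphi_\alpha\in R_{|\alpha|}\ \text{ for all }\alpha.
\end{equation}
Fix $\psi\in\X'$. For small $c\in E_m$ the operator $Tx=\psi(x)c$ is a contraction. Its standard dilation $J=T+S^m(I-T^*T)^{1/2}$ is an isometry with $\Pi_mJ=T$. Hence
$$
f\circ J=\sum_\alpha c^\alpha\varphi_\alpha(q)\,\psi^{|\alpha|}\in V
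$$
for all small $c$, and each coefficient $\varphi_\alpha(q)\psi^{|\alpha|}$ lies in $V$. For $p\in\Pol_k$, the polynomials $p\circ\Pi_n$ converge to $p$ and are linear combinations of powers $\psi^k$. This proves \eqref{eq:coeff}.

{\em Step 3.} Let $\varphi\in R_k$. Differentiating $\varphi(q)x_1^k$ once and twice along $e_2$ shows that $V$ contains
$$
2\varphi'(q)x_1^kx_2\qquad\text{and}\qquad4\varphi''(q)x_1^kx_2^2+2\varphi'(q)x_1^k.
$$
By \eqref{eq:coeff},
\begin{equation}\label{eq:der}
\varphi'\in R_{k+1}\cap R_k.
\end{equation}
In particular the vector space $R_k$ is stable under differentiation, so it is spanned by powers of $t$. By Steps 1 and 2, $V$ is the closure of the sum of those spaces $q^j\Pol_k$ that it contains.

For fixed $n$, the spaces $q^j\Pol_{n-2j}$ decrease as $j$ increases. Let $j_n$ be the least $j\le n/2$ for which this space lies in $V$. Such a $j$ exists for $n=N$, by the minimality of $N$. Suppose that $j_n$ exists and $n\geq1$. If $j_n\ge1$, then \eqref{eq:der} shows that $j_{n-1}$ exists and is at most $j_n-1$. If $j_n=0$, then differentiating $x_1^n$ and using \eqref{eq:coeff} gives $j_{n-1}=0$. Thus $\mathbf j$ is admissible and $V=\cl(V_{\mathbf j})=V_{\mathbf j}$.

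Finally, given $\mathbf j$, take $\sigma(x)=\sum_{n=0}^Nq(x)^{j_n}x_1^{n-2j_n}e_{n+1}$. The space $\cl(\NU(\sigma))$ is contained in $V_{\mathbf j}$, and it contains $V_{\mathbf j}$ by \eqref{eq:coeff}.
\end{proof}

The theorem has the following consequence for the Pompeiu equation. No growth condition is imposed on the solution.

\begin{corollary}
Let $\mu$ be a measure on $\X$ with $\int p\,d\mu\ne0$ for some monomial $p$ of degree $r$. Suppose that $g\in C(\X;\R)$ satisfies
$$
\int g(Ux+b)\,\mu(dx)=0\qquad\text{for all }U\in\U,\ b\in\X.
$$
If $r=0$, then $g=0$. If $r\ge1$, then $g$ is a polynomial of degree at most $2r-2$, and this bound is optimal.
\end{corollary}

\begin{proof}
The solutions form an invariant subspace $V$ with $p\notin V$. The case $r=0$ is Lemma~\ref{lem:const}. Let $r\ge1$ and suppose that $q^j\Pol_k\subset V$. The restriction of $q^jx_1\cdots x_k$ to $E_{j+k}$ contains the term $x_1\cdots x_kx_{k+1}^2\cdots x_{k+j}^2$. If $j+k\ge r$, it is therefore not annihilated by $d_{e_1}\cdots d_{e_r}$, contrary to Proposition~\ref{prop:pde}(a). So $j+k\le r-1$, and Theorem~\ref{thm:list} gives the bound.

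For optimality take $\mu=(\delta_{e_1}-\delta_0)*\dots*(\delta_{e_r}-\delta_0)$, $p=x_1\cdots x_r$ and $g=q^{r-1}$. On $E_r$, every term of $\norm{Ux+b}^{2r-2}$ involves at most $r-1$ coordinates, and so is annihilated by $\mu$.
\end{proof}

\section{Approximation for other domains and codomains}\label{sec:other}

Changing the codomain causes no difficulty. Let $\Y$ be a Banach space over $\F$ and let $\sigma$ be non-degenerate. By a partition of unity, any $f\in C(\X;\Y)$ can be approximated on a compact set by finite sums $\sum_if_iv_i$ with $f_i\in C(\X;\F)$ and $v_i\in\Y$. By Theorem~\ref{thm:main} we may take $f_i\in\NU(\sigma)$. This is the reduction used in \cite[Sec.~3]{BDG}.

The geometry of the domain does matter. For a real Banach space, let $\U$ be the group of surjective linear isometries, and define $\NU(\sigma)$ and invariant subspaces as before.

\begin{example}
Let $\X$ be $L^p[0,1]$ or $\ell^p$, where $1\le p<\infty$, and let $\sigma(x)=x^+$. If $p\ne2$, isometries preserve disjointness of supports (Lamperti \cite{Lam}). Every $f\in\NU(\sigma)$ then satisfies $f(x+y)+f(0)=f(x)+f(y)$ for disjointly supported $x,y$. Together with Example~\ref{ex:sine}, this shows that the rectifier is universal with isometric weights if and only if $p=2$.
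\end{example}

Nevertheless, Theorem~\ref{thm:main} does not characterise Hilbert space. The real Gurariy space $\G$ is a separable Banach space with the following properties, see Kubi\'s and Solecki \cite{KS}:
\begin{enumerate}
\item[(G1)] every separable Banach space embeds isometrically into $\G$;
\item[(G2)] every isometry from a finite dimensional subspace $F\subset\G$ into $\G$ is a limit of restrictions $U|_F$ with $U\in\U$.
\end{enumerate}

\begin{proposition}
Let $\sigma:\G\to\G$ be continuous. Then $\NU(\sigma)$ is dense in $C(\G;\R)$ if and only if $\sigma$ is not a polynomial.
\end{proposition}

\begin{proof}
It suffices to prove Theorem~\ref{thm:inv} for $\G$. By (G2), every isometry of $\G$ into itself is a strong limit of elements of $\U$, so Lemma~\ref{lem:basic} holds. In the definition of $DV$, let $v\perp J\G$ mean that
$$
\norm{Jx+tv}=\max(\norm x,\norm{tv})\qquad\text{for all }x\in\G,\ t\in\R.
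$$
Lemma~\ref{lem:rot} then follows by differentiating along $J_t=J+t\psi(\cdot)v$, which is an isometry for small $t$.

By (G1) there is an isometry $(x,y)\mapsto Jx+J'y$ from $\G\oplus_\infty\G$ into $\G$. By (G2) there are $U_n\in\U$ with $U_nJ\to I$ strongly. The proof of Lemma~\ref{lem:const} applies with the pairs $(U_nJ,U_nJ')$ in Step 2.

Now put $S=J$, choose a unit vector $e_1\in J'\G$, and set $e_k=S^{k-1}e_1$ and $E_n=\Span\{e_1,\dots,e_n\}$. By induction, $\norm{\sum_kt_ke_k}=\max_k|t_k|$ for finite sums. Let $V\neq\{0\}$ be a proper invariant subspace. It misses a monomial of some degree $r\geq1$. The proof of Proposition~\ref{prop:pde}(a) and Lemma~\ref{lem:basic}(c) show that, for $g\in V$ and $y\in\G$, the operator $d_{e_1}\cdots d_{e_r}$ annihilates $z\mapsto g(y+z)$ as a distribution on $E_r$. By (G2), it also annihilates $z\mapsto g(y+Az)$ for every isometry $A:E_r\to\G$.

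Take $Ae_i=e_i+c_ie_{r+1}$ with $\sum_i|c_i|\le1$. For $g\in V$ smooth along $E_{r+1}$ we obtain
$$
\prod_{i=1}^r(d_{e_i}+c_id_{e_{r+1}})\,g=0.
$$
The coefficient of $c_1\cdots c_r$ gives $d_{e_{r+1}}^rg=0$. By Lemma~\ref{lem:basic}(c), every $g\in V$ is a polynomial of degree less than $r$ on all lines parallel to $e_{r+1}$. By (G2) and continuity, the same holds on all lines.
\end{proof}

\section{Approximation with finite unitary matrices}\label{sec:finite}

We return to Hilbert space. In \cite[Sec.~4]{BDG} a network is made finite dimensional by compressing each weight to $\Pi_NA\Pi_N$. A compression of a unitary need not be unitary, but the polar decomposition repairs this.

\begin{theorem}\label{thm:finite}
Let $\sigma:\X\to\X$ be continuous and not degenerate. Let $f\in C(\X;\F)$, $K\subset\X$ compact and $\varepsilon>0$. Then there are $M,N_*\in\N$, $\ell_j\in\X'$ and $b_j\in\X$ with the following property. For every $N\ge N_*$ there are unitary operators $Q_{1,N},\dots,Q_{M,N}$ on $E_N$ such that
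$$
\sup_{x\in K}\Big|f(x)-\sum_{j=1}^M\big\langle\ell_j,\Pi_N\sigma(Q_{j,N}\Pi_Nx+\Pi_Nb_j)\big\rangle\Big|<\varepsilon.
$$
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, it is enough to approximate a single neuron $\mathcal N_{\ell,U,b}$ with $U\in\U$ by one term of this form. Write $T_N:=\Pi_NU|_{E_N}$ as $Q_N|T_N|$, with $Q_N$ unitary on $E_N$. Since $(1-\lambda)^2\le1-\lambda^2$ on $[0,1]$, for $x\in E_n$ and $N\ge n$ we have
$$
\norm{Q_Nx-T_Nx}^2=\norm{(I-|T_N|)x}^2\le\norm x^2-\norm{\Pi_NUx}^2\longrightarrow0.
$$
Thus the contractions $Q_N\Pi_N$ converge strongly to $U$. By continuity of $\sigma$,
$$
\Pi_N\sigma(Q_N\Pi_Ny_N+\Pi_Nb)\to\sigma(Uy+b)\qquad\text{whenever }y_N\to y.
$$
This implies uniform convergence on $K$.
\end{proof}

\begin{remark}
For the coordinatewise sine, every network in Theorem~\ref{thm:finite} solves $\Delta f=-f$ on $E_N$. So none of the truncated architectures is universal on its own space $E_N$, although together they are universal on $\X$.
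\end{remark}

\section{Multi-layer networks with unitary weights}\label{sec:deep}

For $n\ge1$, let $\NU^n(\sigma)$ be the span of the functions
$$
\ell\circ\sigma\circ T_1\circ\dots\circ\sigma\circ T_n,\qquad T_jx=U_jx+b_j,
$$
where $\ell\in\X'$, $U_j\in\U$ and $b_j\in\X$. For $\F=\C$, recall that a continuous map $\sigma$ is holomorphic if and only if all the functions $(\ell\circ\sigma)_{y,u}$ are (Mujica \cite[Sec.~8]{Muj}). The same holds for antiholomorphic maps. As in the scalar theory of \cite{Voi}, a second layer enlarges the class of universal complex activations.

\begin{theorem}
Let $\sigma:\X\to\X$ be continuous and let $n\ge2$.
\begin{enumerate}
\item[(a)] If $\F=\R$, then $\NU^n(\sigma)$ is dense if and only if $\sigma$ is not a polynomial.
\item[(b)] If $\F=\C$, then $\NU^n(\sigma)$ is dense if and only if $\sigma$ is neither a real polynomial, nor holomorphic, nor antiholomorphic.
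\end{enumerate}
In the excluded cases density fails even with arbitrary weights.
\end{theorem}

\begin{proof}
In the excluded cases, whatever the weights, the $n$-layer neurons are real polynomials of bounded degree, or all holomorphic, or all antiholomorphic. They form a degenerate set, so their span is not dense.

For the converse, consider the invariant subspaces $V_n=\cl(\NU^n(\sigma))$. Composition with a fixed continuous map is continuous on $C(\X;\F)$. Hence, for every map $Tx=Ux+b$ with $U\in\U$,
\begin{equation}\label{eq:layer}
f\in V_n\quad\Longrightarrow\quad f\circ\sigma\circ T\in V_{n+1}.
\end{equation}
Every $n$-layer neuron has the form $f\circ\sigma\circ T$ with $f$ continuous. So if $V_n$ is the whole space, then so is $V_{n+1}$. With Theorem~\ref{thm:main}, this proves (a), and also (b) for non-degenerate $\sigma$.

It remains to show that $V_2=C(\X;\C)$ when $\sigma$ is degenerate and satisfies the conditions in (b). The forms $\ell$ for which $\ell\circ\sigma$ is holomorphic, respectively antiholomorphic, make up two proper subspaces of $\X'$. Choose $\ell$ outside their union and put $g=\ell\circ\sigma$. There is a finite dimensional subspace $F$ on which $g$ is neither holomorphic nor antiholomorphic.

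Let $(v_i)$ be an orthonormal basis of $F$. By degeneracy and Fubini's theorem, $g|_F$ is a distributional solution of $\sum_i(\partial_{v_i}\bar\partial_{v_i})^kg=0$ for some $k$. This equation is elliptic with constant coefficients, so $g|_F$ is real analytic. Thus $\partial_ug(y)$ and $\bar\partial_ug(y)$ are non-zero real analytic functions of $(y,u)\in F\times F$. We can therefore choose $y,u$ such that
$$
g_{y,u}(t)=g(y)+\alpha t+\beta\bar t+O(|t|^2),\qquad\alpha\beta\ne0.
$$

We claim that $V_1$ contains all powers of $\ell$ or all powers of $\bar\ell$. Otherwise, two applications of Proposition~\ref{prop:pde}(b) give an $m$ such that both $\partial^m$ and $\bar\partial^m$ annihilate every element of $V_1$ on every complex line. These restrictions are then polynomials in $t,\bar t$ of degree less than $2m$. So $\sigma$ is a real polynomial, contrary to our assumption.

By \eqref{eq:layer}, the space $V_2$ now contains all the functions $h^{(m)}=(g-g(y))^{2m}$, $m\ge1$, or all their conjugates. We have
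$$
\big((\partial\bar\partial)^mh^{(m)}_{y,u}\big)(0)=(2m)!\,\alpha^m\beta^m\ne0
$$
for every $m$, and $\partial\bar\partial$ commutes with conjugation. Hence $V_2$ is not degenerate. By Theorem~\ref{thm:inv}, it is the whole space.
\end{proof}

\end{document}
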